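\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,algorithm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\PR}{\mathrm{PR}}
\newcommand{\DPR}{\mathrm{DPR}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\thetaPO}{\theta_{\mathrm{PO}}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\Rad}{\mathfrak{C}}

\title{Optimal Rates for Parameter-Free Performative Regret Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the minimization of a non-convex performative risk from $T$ deployments when the
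sensitivity of the distribution map and the complexity of the loss are unknown. The parameter-free
algorithms of Park et al.\ (2024) lose a factor $2^D$ of the budget in dimension $D$, together with
up to four logarithmic factors. We remove the factor $2^D$ and determine the exact rates. With
sampled feedback and near-optimality dimension $d$, our simple regret is
$O((\log T/T)^{1/(d+2)})$ for $d>0$ and $O(T^{-1/2})$ for $d=0$. With full feedback it is
$O((\log T/T)^{1/d})$ and $2^{-\Omega(T)}$, respectively. We prove matching lower bounds in all four
cases. With sampled feedback, the one remaining logarithm is the price of being parameter-free: it
disappears when the parameters are known, and it is unavoidable even when only the sensitivity is
unknown.
\end{abstract}

\section{Introduction}

A credit rule changes how applicants present themselves, and a traffic forecast changes which roads
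people take. In such problems a decision is judged on data produced in response to it.
\citet{perdomo} model this by a \emph{distribution map}, which assigns a distribution $\cD(\theta)$
to each decision $\theta\in\Theta\subseteq[0,1]^D$. For a known loss $f$, the \emph{performative
risk} is
\[
\PR(\theta)=\bbE_{z\sim\cD(\theta)}[f(\theta,z)].
\]
Let $\thetaPO$ be a minimizer, and write $\PR^*=\PR(\thetaPO)$ and
$\Delta(\theta)=\PR(\theta)-\PR^*$. The learner finds out about $\cD$ only by deploying decisions.
After $T$ deployments it outputs a decision $\theta_T$. We ask how small its \emph{simple regret}
$\Delta(\theta_T)$ can be made.

\subsection{Existing Methods for Performative Risk Minimization}

Retraining and stochastic gradient methods converge, under suitable conditions, to performatively
stable points \citep{perdomo,mendler}. These can be far from optimal \citep{miller}. Gradient-type
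methods aimed at $\thetaPO$ itself rely on convexity of $\PR$ \citep{miller,izzo}.

For non-convex risks, \citet{jagadeesan} observed that samples from $\cD(\theta)$ can be used to
evaluate other decisions as well. If the map is $\varepsilon$-sensitive and $f$ is $L_z$-Lipschitz in
$z$, their regret bound depends on $L_z\varepsilon$ and requires no continuity of $f$ in $\theta$.
Their algorithm must be given $L_z$, $\varepsilon$ and a Rademacher complexity $\Rad$.

\citet{park} dispensed with these inputs. They gave the algorithm \texttt{DOOP} for the
\emph{full-feedback} setting, in which a deployment reveals $\cD(\theta)$, and \texttt{SOOP} for the
\emph{data-driven} setting, in which it reveals $m_0$ samples. Table~\ref{tab} lists their bounds,
which contain two kinds of loss. Both algorithms deploy a decision in all $2^D$ children of every
cell they open, so the bounds say nothing until $T$ exceeds $2^D$. In addition, logarithms accumulate
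from dividing the budget among depths and sample sizes and from a union bound over cells. This raises
the following question.
\begin{quote}
\emph{How much of this loss is forced by not knowing the problem parameters?}
\end{quote}

\subsection{Our Contributions}

The answer is one factor $\log T$ of the budget when the near-optimality dimension $d$ is positive,
and no factor growing with $T$ when $d=0$. We use the assumptions and the dimension $d$ of
\citet{park}. As in their work, $\alpha$ is the sensitivity exponent and
$\nu=(2\sqrt D)^\alpha L_z\varepsilon$. The constants hidden in the next two statements depend only
on $\alpha$ and $d$.

\begin{theorem}[Full-Feedback Case, Informal]
Algorithm~\ref{alg:full} achieves
\[
\Delta(\theta_T)=\begin{cases}\nu\,2^{-\Omega(T)}&\text{if }d=0,\\
O\big(\nu(\log T/T)^{1/d}\big)&\text{if }d>0.\end{cases}
\]
Both rates are optimal for parameter-free algorithms.
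\end{theorem}

\begin{theorem}[Data-Driven Case, Informal]
Let $\sigma^2=\Rad^2+\log(e/\delta)$. For large $T$, with probability at least $1-\delta$,
Algorithm~\ref{alg:data} achieves
\[
\Delta(\theta_T)=\begin{cases}O\big(\sigma/\sqrt{m_0T}\big)&\text{if }d=0,\\[2pt]
O\Big(\sigma/\sqrt{m_0T}+\nu^{\frac d{d+2}}\big(\frac{\sigma^2\log T}{m_0T}\big)^{\frac1{d+2}}\Big)
&\text{if }d>0.\end{cases}
\]
Both rates are optimal in $T$. For $d>0$ the leading term is optimal jointly in $T$, $\nu$, $m_0$,
$\Rad$ and $\delta$, even among algorithms that know every parameter except $\varepsilon$.
\end{theorem}

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Setting&\citet{park}&This paper (upper and lower bound)\\
\midrule
Full feedback, $d=0$&$2^{-cT/(2^D\log T)}$&$2^{-cT}$\\
Full feedback, $d>0$&$(2^D\log^2T/T)^{1/d}$&$(\log T/T)^{1/d}$\\
Data-driven, $d=0$&$(2^D\log^4T/T)^{1/2}$&$T^{-1/2}$\\
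Data-driven, $d>0$&$(2^D\log^4T/T)^{1/(d+2)}$&$(\log T/T)^{1/(d+2)}$\\
\bottomrule
\end{tabular}
\caption{Simple regret for large $T$, with $\nu,\alpha,d,m_0,\Rad,\delta$ fixed. The middle column
makes explicit the factors in the formal theorems of \citet{park}. The constant $c$ differs between
bounds.}\label{tab}
\end{table}

The formal statements are Theorems~\ref{thm:full}, \ref{thm:data} and~\ref{thm:lower}. Three ideas
give the upper bounds. First, we decide which children of a cell to keep from the feedback of the
parent, before deploying anything in them. Second, we guess only the \emph{width} of the search. For
a given width, the elimination tolerance is halved whenever too many cells survive, and we show that
this keeps it above the unknown bias. Third, the search tolerates wrong estimates on a constant
fraction of the cells, so no union bound over cells is needed.

Like those of \citet{park}, our guarantees concern simple regret. They count deployments, and the
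offline minimizations may still be expensive in high dimension. We have not optimized constants or
run experiments.

\section{Related Work}

\subsection{Performative Prediction}

The model and the choice of a cell's representative from its parent's distribution are taken from
\citet{park}. That performative feedback can rule out a region without a deployment in it was
observed by \citet{jagadeesan}, for known parameters. Other work assumes convexity after a
reparameterization \citep{chen} or aims at stability instead of optimality \citep{farina}. See
\citet{survey} for a recent survey. We know of no earlier improvement of the bounds of \citet{park}.

\subsection{Optimistic Optimization}

Rates governed by the size of the near-optimal set go back to \citet{kleinberg} and \citet{bubeck},
and tree search without knowledge of the smoothness to \citet{munos}. Depth-by-depth selection by
rank is the idea behind \texttt{SequOOL} and \texttt{StroquOOL} \citep{bartlett}, on which
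\texttt{DOOP} and \texttt{SOOP} are built. \citet{fiegel} remarked that a different schedule removes
the logarithm from the exponent of \texttt{SequOOL} when $d=0$. The new part of the upper bound in
the first row of Table~\ref{tab} is therefore the removal of $2^D$. They also proved black-box lower
bounds $e^{-O(T)}$ and $\Omega(T^{-1/d})$, which do not show a cost of adaptation.

With noise, \texttt{POO} \citep{grill} and \texttt{GPO} \citep{shang} attain
$(\log^2T/T)^{1/(d+2)}$, given upper bounds on the smoothness parameters. They assume local
smoothness of the objective, which neither implies nor follows from our assumptions. H\"older
objectives with observations in $[0,1]$ are covered by both analyses (take $f(\theta,z)=z$
in~\eqref{eq:bias} below). There our bound saves one logarithm for $d>0$ and both for $d=0$. For a
known Lipschitz constant, \citet{zhao} gives instance-dependent bounds that match up to an
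iterated logarithm. For cumulative regret, adaptation has a polynomial cost
\citep{locatelli,hadiji}.

We borrow several tools. Sharing a budget among guesses of a parameter is used in \texttt{POO} and
Hyperband \citep{hyperband}. We call median elimination \citep{evendar} as a subroutine. Our rule of
continuing until failures outnumber successes is in the spirit of the random walks of
\citet{feige}. Our lower bounds hide a perturbation at one of logarithmically many scales, an idea
related to the bound of \citet{carpentier} for fixed-budget best-arm identification.

\section{Preliminaries: Optimization with Performative Feedback}

Logarithms are natural unless a base is shown. We assume that $\thetaPO$ and the minimizers requested
by the algorithms exist, and that the suprema below are measurable.

\begin{assumption}[sensitivity and loss]\label{ass:sens}
The loss takes values in $[0,1]$ and is $L_z$-Lipschitz in $z$. For some $\varepsilon,\alpha>0$ and
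all $\theta,\theta'$, the $1$-Wasserstein distance between $\cD(\theta)$ and $\cD(\theta')$ is at
most $\varepsilon\|\theta-\theta'\|^\alpha$.
\end{assumption}

\begin{assumption}[feedback]
A deployment of $\theta$ returns $\cD(\theta)$ in the full-feedback setting, and $m_0$ fresh
independent samples from $\cD(\theta)$ in the data-driven setting.
\end{assumption}

\begin{assumption}[partition]\label{ass:part}
For each depth $h\ge0$ we are given a partition of $\Theta$ into finitely many nonempty cells of
diameter at most $\sqrt D\,2^{-h}$. The only cell of depth $0$ is $\Theta$, and each cell is a union
of cells of the next depth, called its children.
\end{assumption}

The \emph{decoupled risk} is $\DPR(\phi,\theta)=\bbE_{z\sim\cD(\phi)}[f(\theta,z)]$. Put
$\omega_h=\nu2^{-\alpha h}$. By Kantorovich--Rubinstein duality,
$|\DPR(\phi,\theta)-\PR(\theta)|\le L_z\varepsilon\|\phi-\theta\|^\alpha$. Hence
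\begin{equation}\label{eq:bias}
|\DPR(\phi,\theta)-\PR(\theta)|\le\omega_h
\quad\text{whenever $\phi$ and $\theta$ lie in one cell of depth $h-1$.}
\end{equation}
Our upper bounds use sensitivity and the cell diameters only through~\eqref{eq:bias}.

\begin{definition}[near-optimality dimension]
Let $N_h$ be the number of cells $P$ of depth $h$ with $\inf_P\Delta\le6\omega_h$. The instance has
\emph{dimension $d\ge0$ with constant $C\ge1$} if $N_h\le C2^{\alpha dh}$ for all $h\ge0$.
\end{definition}

The dimension in the theorems of \citet{park} is the smallest such $d$ for $C=1$. Our upper bounds
hold for every valid pair $(d,C)$. The algorithms are not given $L_z$, $\varepsilon$, $\alpha$, $d$,
$C$ or $\Rad$.

\section{A Parameter-Free Framework Based on Beam Search}

Both algorithms make one run for each width $M=2^j$, where $0\le j<\ell:=\lceil\log_2T\rceil$. Run $j$
has the budget
\begin{equation}\label{eq:budget}
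S_j=\left\lfloor\frac T6\max\left\{\frac1{(j+1)(j+2)},\ \frac1\ell,\
\sqrt{\frac{2^j\ell}T}\;\mathbf 1[2^j\ell\le T]\right\}\right\rfloor
\end{equation}
and is skipped if $S_j=0$. The three weights sum over $j$ to at most $1$, $1$ and $2+\sqrt2$, so
$\sum_jS_j\le T$. The first weight favors narrow runs, which suffice when $d=0$. The second gives
every run an equal share. The third lets a run of width about $T/\log T$ reach depth about $\log T$.

For a target accuracy $g>0$, define
\[
H(g)=\min\{h\ge1:\omega_h\le g\}.
\]
An integer $M\ge1$ is \emph{wide enough for $g$} if $N_h\le M$ for all $1\le h<H(g)$. We also set
\[
\lambda=\begin{cases}\min\{\log T,\log^2(2C)\}&\text{if }d=0,\\ \log T&\text{if }d>0,\end{cases}
\qquad
R_T=\begin{cases}\nu\,2^{-\alpha T/(6000\,C\lambda)}&\text{if }d=0,\\
\nu\,(C\log T/T)^{1/d}&\text{if }d>0.\end{cases}
\]
The next lemma says that for accuracies down to order $R_T$, some run is both wide enough and long
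enough.

\begin{lemma}\label{lem:alloc}
There is $K_0=K_0(\alpha,d)$, with $K_0=1$ if $d=0$, for which the following holds. Let $T\ge216$,
$g\ge K_0R_T$ and $H=H(g)$, and let $M=2^j$ be the least power of two that is wide enough for $g$.
Then $j<\ell$ and $S_j\ge18MH$. If $H=1$, then $M=1$ and $S_j\ge T/24$. If $H\ge2$, then
$M\le2C(\nu/g)^d$ and $S_j\ge T/(156\lambda)$.
\end{lemma}

With full feedback, each run is a beam search. It pays for at most $M$ deployments per depth, however
many children the cells have.

\begin{algorithm}[ht]
\caption{\texttt{BEAM} (input: $T$ and the partition)}\label{alg:full}
For $j=0,\dots,\ell-1$, make the following run with $(M,S)=(2^j,S_j)$.
\begin{enumerate}[nosep]
\item Set $\cA_0=\{\Theta\}$ and deploy any $\phi_\Theta\in\Theta$.
\item For $h=1,\dots,\lfloor(S-1)/M\rfloor$:
\begin{itemize}[nosep]
\item For each child $Q$ of each $P\in\cA_{h-1}$, let $\phi_Q$ minimize $\DPR(\phi_P,\cdot)$ over
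$Q$. The minimum value is the \emph{score} of $Q$.
\item Let $\cA_h$ consist of the $M$ children of lowest score (all of them if there are fewer).
Deploy $\phi_Q$ for each $Q\in\cA_h$.
\end{itemize}
\end{enumerate}
Return the deployed decision of least performative risk.
\end{algorithm}

\begin{lemma}\label{lem:beam}
If $M$ is wide enough for $g$ and $S\ge1+MH(g)$, then the run $(M,S)$ of Algorithm~\ref{alg:full}
deploys a decision with $\Delta\le2g$.
\end{lemma}

\begin{theorem}\label{thm:full}
Suppose the instance has dimension $d$ with constant $C$, and let $T\ge216$. In the full-feedback
setting, Algorithm~\ref{alg:full} makes at most $T$ deployments and satisfies
\[
\Delta(\theta_T)\le2K_0R_T.
\]
If $d=0$ and $C=1$, then moreover $\Delta(\theta_T)\le2\nu\,2^{-\alpha(\lfloor T/12\rfloor-1)}$.
\end{theorem}

The proofs are in Appendix~\ref{app:full}.

\section{Data-Driven Setting}

We measure the complexity of the loss as \citet{jagadeesan} and \citet{park} do.

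\begin{definition}[Rademacher complexity]
With independent uniform signs $\epsilon_i$ and independent $z_i\sim\cD(\phi)$, let
\[
\Rad=\sup_{\phi\in\Theta}\ \sup_{n\ge1}\ \sqrt n\;
\bbE\sup_{\theta\in\Theta}\Big|\frac1n\sum_{i=1}^n\epsilon_if(\theta,z_i)\Big|.
\]
We assume $\Rad<\infty$ and write $\sigma^2=\Rad^2+\log(e/\delta)$ for $\delta\in(0,1)$.
\end{definition}

A \emph{stream} at $\phi$ supplies unread samples from $\cD(\phi)$ one at a time, deploying $\phi$
whenever it has run out. Reading $n$ samples from a stream costs at most $1+n/m_0$ deployments. Each
cell $P$ under consideration has a stream at an arbitrary point $\phi_P\in P$, and we write
$F_P=\DPR(\phi_P,\cdot)$.

Our first subroutine minimizes $F_P$ over a set $A\subseteq P$. Since $\Rad$ is unknown, it doubles
its sample until a held-out sample confirms the result.

\begin{quote}
\textbf{Probe$(P,A)$}, with parameters $\eta\le1$ and $p\le1/2$. For $r=0,1,\dots$, read two batches
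of $n_r=2^r\lceil8\eta^{-2}\log(4/p)\rceil$ samples from the stream of $P$. Let $\theta$ minimize the
mean loss of the first batch over $A$, with value $y$. Let $y'$ be the mean loss of $\theta$ on the
second batch. If $y'\le y+3\eta/4$, return $(\theta,y)$.
\end{quote}
A probe is \emph{accurate} if $y\le\inf_AF_P+\eta$ and $F_P(\theta)\le y+\eta$.

Our second subroutine is \emph{median elimination} \citep[Theorem 10]{evendar}. Given $k$
distributions on $[0,1]$, $\eta\le1$ and $p\le1/2$, it draws $O(k\eta^{-2}\log(1/p))$ samples. With
probability at least $1-p$, it returns a distribution whose mean is within $\eta$ of the smallest.

A run with width $M$ and budget $S$ keeps a \emph{level} $h$, a list $\cA$ of at most $2M$ cells of
depth $h-1$, and a \emph{tolerance} $\gamma$. It proceeds in rounds. A round with tolerance $\gamma$
has \emph{price} $x(\gamma)$ and calls both subroutines with the parameters $\eta$ and $p$ given by
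\[
x(\gamma)=\frac M{m_0S\gamma^2},\qquad\eta=\frac\gamma{14},\qquad p=\frac{\delta\,x(\gamma)}{40}.
\]
Thus cheap rounds are run at high confidence, and the few expensive ones receive most of the failure
probability. A round has two steps.

\begin{quote}
\textbf{Step 1 (benchmark).} For each $P\in\cA$, let $\theta_P$ be the decision returned by
Probe$(P,P)$. Run median elimination on the losses $f(\theta_P,z)$, with $z$ read from the stream of
$P$, and let $\hat\theta$ be the winning decision. Read $\lceil\log(2M/p)/(2\eta^2)\rceil$ samples
from a new stream at $\hat\theta$. Let $U$ be the mean loss of $\hat\theta$ on them, plus $\eta$.
\emph{Record} $(\hat\theta,U)$.

\textbf{Step 2 (selection).} Set $\cA'=\emptyset$. For each $P\in\cA$, set $A=P$ and repeatedly call
$(\theta,y)=\text{Probe}(P,A)$. The call is a \emph{hit} if $y\le U+\gamma+\eta$, and a \emph{miss}
otherwise. After a hit, remove the child of $P$ containing $\theta$ from $A$ and add it to $\cA'$.
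Leave $P$ when $A$ is empty or the misses in $P$ outnumber the hits in $P$. If $|\cA'|$ ever exceeds
$2M$, the round ends at once with an \emph{overflow}.
\end{quote}

\begin{algorithm}[ht]
\caption{\texttt{StoBEAM} (input: $T$, $\delta$ and the partition)}\label{alg:data}
For $j=0,\dots,\ell-1$, make the following run with $(M,S)=(2^j,S_j)$.
\begin{enumerate}[nosep]
\item \emph{Initialization.} Let $h$ be the least depth in $\{1,\dots,S\}$ with more than $2M$ cells,
or $h=S$ if there is none. Let $\cA$ consist of all cells of depth $h-1$, and set $\gamma=1$.
\item \emph{Exploration phase.} Perform rounds as long as their total price stays at most $1$. After
an overflow, halve $\gamma$ and keep $\cA$ and its streams. After any other round, replace $\cA$ by
$\cA'$ and increase $h$ by one. End the run if $\cA$ is empty.
\item \emph{Validation phase.} Open new streams for $\cA$. While $x(\gamma)\le1$, perform a round
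consisting of Step 1 only, and then halve $\gamma$.
\end{enumerate}
Each phase stops, abandoning its current round, rather than exceed $S/2$ deployments.\\
Return the recorded decision with the least $U$ over all runs (any decision if none was recorded).
\end{algorithm}

We say that a list \emph{covers} $\thetaPO$ if one of its cells contains $\thetaPO$. For the analysis
only, an abandoned round is continued to its end on independent extra samples.

\begin{definition}[clean round]\label{def:clean}
A round is \emph{clean} if all of the following hold.
\begin{enumerate}[label=(\alph*),nosep]
\item $\PR(\hat\theta)\le U\le\PR(\hat\theta)+2\eta$.
\item Median elimination succeeds.
\item If $P^*\in\cA$ contains $\thetaPO$, then its Step 1 probe is accurate, and at no time do its
inaccurate Step 2 probes outnumber its accurate Step 2 probes.
\item At most $M$ probes of Step 2 are inaccurate.
\item The probes read at most $20M\tau$ samples in total, where
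$\tau=O((\Rad^2+\log(1/p))/\eta^2)$ is given by Lemma~\ref{lem:probe}.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:clean}
In a run of width $M$, all rounds are clean with probability at least $1-98\delta/120$, and (a) holds
in all rounds with probability at least $1-7\delta/(120M)$.
\end{lemma}

The next lemma is the core of the analysis. If $M$ is wide enough, an overflow can occur only when
$\gamma>2\omega_h$. Halving then leaves $\gamma$ above the bias $\omega_h$. This protects the cell of
$\thetaPO$, and it also bounds the cost of each round.

\begin{lemma}\label{lem:run}
There is $K_1=K_1(\alpha)$ for which the following holds. Let $g\in(0,1]$, let $M$ be wide enough for
$g$, and suppose that
\begin{equation}\label{eq:run}
S\ge18MH(g)\qquad\text{and}\qquad S\ge K_1\Big(\frac{M\sigma^2}{m_0g^2}+\log(2m_0)\Big).
\end{equation}
If all rounds of the run $(M,S)$ are clean, then it records a pair with $U\le\PR^*+3g$.
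\end{lemma}

\begin{theorem}\label{thm:data}
Suppose the instance has dimension $d$ with constant $C$. There is $K=K(\alpha,d)$ such that, if
$T\ge\max\{216,\ K\log T\log(2m_0)\}$, then Algorithm~\ref{alg:data} makes at most $T$ deployments
and, with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
\Delta(\theta_T)\le K\left[R_T+\frac\sigma{\sqrt{m_0T}}
+\nu^{\frac d{d+2}}\Big(\frac{C\lambda\sigma^2}{m_0T}\Big)^{\frac1{d+2}}\right].
\end{equation}
\end{theorem}

For large $T$, the hypothesis excludes only batch sizes $m_0$ that are nearly exponential in $T$. The
bound treats the high-noise and low-noise regimes of \citet{park} together. For $C=1$ it is at most a
constant times $\max\{R_T,\sigma/\sqrt{m_0}\}$, so it reduces to the full-feedback rate when the
noise is low.

If the parameters are known and fixed, one can make a single run with $S=T$,
$M=\lceil C(\nu/g)^d\rceil$ and $g$ a large multiple of $T^{-1/(d+2)}$. Lemmas~\ref{lem:clean}
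and~\ref{lem:run} then give regret $O(T^{-1/(d+2)})$. The logarithm in~\eqref{eq:main} therefore
comes only from guessing the width.

Unlike \texttt{SOOP}, Algorithm~\ref{alg:data} takes the confidence level as an input. This input can
be removed as well.

\begin{corollary}\label{cor:exp}
There is an algorithm whose only inputs are $T$ and the partition such that, on each instance and for
each fixed $m_0$, $\bbE\Delta(\theta_T)$ is $O(T^{-1/2})$ if $d=0$ and $O((\log T/T)^{1/(d+2)})$ if
$d>0$.
\end{corollary}

The proofs are in Appendix~\ref{app:data}.

\section{Lower Bounds}

All instances in this section use the dyadic partition of $[0,1]^D$ restricted to $\Theta$, and have
constant $C=1$. They thus belong to the class studied by \citet{park}. The algorithm may be
randomized, and it knows $\Theta$, $f$, $T$ and $\delta$.

\begin{theorem}\label{thm:lower}
Fix $m_0\ge1$ and $\delta\in(0,1/16]$. Each of the following holds for all sufficiently large $T$.
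\begin{enumerate}[label=(\roman*)]
\item \emph{Unknown exponent.} Fix $0<d_1<d_2$, and let $\Theta=[0,1]$, $f(\theta,z)=(\theta+z)/2$
and $\varepsilon=1/24$. For every algorithm there is an instance with dimension $d\in[d_1,d_2]$ and
exponent $\alpha=1/(1+d)$ on which
\begin{align*}
\bbP\Big[\Delta(\theta_T)\ge c\Big(\frac{\log T}T\Big)^{\frac1d}\Big]&\ge\frac12
&&\text{(full feedback)},\\
\bbP\Big[\Delta(\theta_T)\ge c\Big(\frac{\log(1/\delta)\log T}{m_0T}\Big)^{\frac1{d+2}}\Big]&>\delta
&&\text{(data-driven)}.
\end{align*}
Here $c>0$ depends only on $d_1$ and $d_2$.
\item \emph{Unknown sensitivity.} Fix $\alpha,d>0$ and an integer $n\ge1$. There are a domain and a
loss, with $L_z=1$ and $\Rad^2\le2\log(2n)$, such that for every data-driven algorithm there is an
instance with exponent $\alpha$, dimension $d$ and some sensitivity $\varepsilon$ on which
\[
\bbP\Big[\Delta(\theta_T)\ge c\,\nu^{\frac d{d+2}}
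\Big(\frac{\log(n/\delta)\log T}{m_0T}\Big)^{\frac1{d+2}}\Big]>\delta.
\]
Here $c>0$ depends only on $\alpha$ and $d$. On this instance the first two terms of~\eqref{eq:main}
are of smaller order than the displayed bound.
\item \emph{Dimension zero.} In each setting there are a domain and a loss such that every algorithm
has an instance with $D=\alpha=1$ and $d=0$ on which
$\bbP[\Delta(\theta_T)\ge4^{-8T-5}]\ge1/2$ (full feedback), or
$\bbP[\Delta(\theta_T)\ge\sqrt{\log(1/\delta)/(32m_0T)}]>\delta$ (data-driven).
\end{enumerate}
\end{theorem}

In (ii) we have $\sigma^2=O(\log(n/\delta))$, so~\eqref{eq:main} is attained up to a factor depending
only on $\alpha$ and $d$. The hard value of $\varepsilon$ in (ii) depends on $T$. Part (i) shows that
the logarithm is also needed for a fixed, known $\varepsilon$ and a linear loss, once $(\alpha,d)$
ranges over an arbitrarily short curve. We do not claim that the dependence on $C$ is optimal. The
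proof is in Appendix~\ref{app:lower}.

\appendix

\section{Regret Analysis of \texttt{BEAM}}\label{app:full}

\subsection{The Budget Allocation}

\begin{proof}[Proof of Lemma~\ref{lem:alloc}]
If $H=1$, then $j=0$ and $S_0\ge\lfloor T/12\rfloor\ge\max\{18,T/24\}$. Let $H\ge2$. Then
$\omega_{H-1}>g$, so
\[
H\le2(H-1)<\frac2\alpha\log_2\frac\nu g,\qquad M<2C2^{\alpha d(H-1)}\le2C(\nu/g)^d.
\]
Let $s\le T/6$ be the expression inside the floor in~\eqref{eq:budget}. It suffices to prove
$s\ge18MH$ and $s\ge T/(78\lambda)$. Indeed, the first inequality gives $2^j<T$, $S_j\ge18MH$ and
$S_j\ge s/2$. We will use $\ell\le3\log T$.

Let $d=0$. Then $j<\log_2(2C)$, so $(j+1)(j+2)\le6\log_2^2(2C)\le13\log^2(2C)$. The first two weights
give $s\ge T/(78\lambda)$. Since $g\ge R_T$, we have $H\le T/(3000C\lambda)$, and therefore
$18MH\le36T/(3000\lambda)\le s$.

Let $d>0$ and $K_0^d\ge6$. The second weight gives $s\ge T/(18\lambda)$. From
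$(\nu/g)^d\le T/(K_0^dC\log T)$ we get $M\ell\le6T/K_0^d\le T$ and $H\le2\ell/(\alpha d)$. The third
weight then gives
\[
s\ge\frac{M\ell}6\sqrt{\frac T{M\ell}}\ge\frac{\alpha d}{12}\sqrt{\frac{K_0^d}6}\;MH,
\]
which is at least $18MH$ when $K_0$ is large enough.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:full}}

\begin{proof}[Proof of Lemma~\ref{lem:beam}]
Suppose that a cell of $\cA_{h-1}$ contains $\thetaPO$, as is the case for $h=1$. Let $Q^*$ be its
child containing $\thetaPO$. By~\eqref{eq:bias}, the score of $Q^*$ is at most $\PR^*+\omega_h$.
By~\eqref{eq:bias} again, every child $Q$ whose score is at most that of $Q^*$ satisfies
$\Delta(\phi_Q)\le2\omega_h$. If $h<H(g)$, there are at most $N_h\le M$ such children, counting
$Q^*$, so $Q^*\in\cA_h$. By induction the supposition holds at $h=H(g)$, a depth that the run
reaches. There the child $Q$ of lowest score is deployed, and $\Delta(\phi_Q)\le2\omega_{H(g)}\le2g$.
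\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:full}]
Run $j$ makes at most $S_j$ deployments. The first bound follows from Lemmas~\ref{lem:alloc}
and~\ref{lem:beam} with $g=K_0R_T$. If $d=0$ and $C=1$, then $M=1$ is wide enough for every $g$.
Apply Lemma~\ref{lem:beam} with $S=S_0\ge\lfloor T/12\rfloor$ and $g=\omega_{S_0-1}$.
\end{proof}

\section{Regret Analysis of \texttt{StoBEAM}}\label{app:data}

In this appendix $c$ denotes absolute constants. No sample is read twice, so the guarantees of each
subroutine hold conditionally on everything read before it is called.

\subsection{Concentration Bounds}

\begin{lemma}\label{lem:probe}
A probe is accurate with probability at least $1-p$. There is a number
$\tau\le c(\Rad^2+\log(1/p))/\eta^2$, depending only on $\Rad$, $\eta$ and $p$, such that the number
$Z$ of samples it reads satisfies $\bbE(Z-\tau)_+\le p\tau$.
\end{lemma}

\begin{proof}
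Put $p_r=(p/4)^{2^r}\ge\exp(-n_r\eta^2/8)$, and fix $\theta^\circ\in A$ with
$F_P(\theta^\circ)\le\inf_AF_P+\eta/4$. Consider attempt $r$. By Hoeffding's inequality at
$\theta^\circ$, we have $y\le\inf_AF_P+\eta/2$ except with probability $p_r$. The second batch is
independent of $\theta$, so $F_P(\theta)\le y'+\eta/4$ except with probability $p_r$. If both
inequalities hold and the probe returns, it is accurate. The first claim follows from
$2\sum_rp_r\le p$.

Let $r^*$ be the least $r$ with $n_r\ge64\Rad^2/\eta^2$, and put $\tau=4n_{r^*}$. This has the stated
size, and attempts $0,\dots,r^*$ read at most $\tau$ samples. Let $r\ge r^*$, and let $\hat F$ be the
mean loss on the first batch. Symmetrization gives
$\bbE\sup(F_P-\hat F)\le2\Rad/\sqrt{n_r}\le\eta/4$. By the bounded differences inequality,
$F_P(\theta)\le y+\eta/2$ except with probability $p_r$. Also $y'\le F_P(\theta)+\eta/4$ except with
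probability $p_r$. So attempt $r$, if reached, fails to return with probability at most $p/2$. Hence
\[
\bbE(Z-\tau)_+\le\sum_{i\ge1}(p/2)^i\,2^{i+1}n_{r^*}=\frac{2p\,n_{r^*}}{1-p}\le p\tau.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:clean}]
Condition on the history before a round, which determines $p\le1/40$. Step 2 has at most $2M+1$ hits,
and in each cell the misses exceed the hits by at most one. So Step 2 has at most $6M+2\le8M$ probes,
and the round has at most $10M$.

Property (a) fails with probability at most $p/M$ by Hoeffding's inequality, and (b) fails with
probability at most $p$. For (c), let $W$ be the running number of inaccurate minus accurate Step 2
probes in $P^*$. Each probe is inaccurate with conditional probability at most $p$, so $((1-p)/p)^W$
is a nonnegative supermartingale starting at $1$. By the maximal inequality, $W$ reaches $1$ with
probability at most $p/(1-p)\le2p$. Thus (c) fails with probability at most $3p$.

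The expected number of inaccurate Step 2 probes is at most $8Mp$. By Markov's inequality, (d) fails
with probability at most $8p$. The sum of $(Z-\tau)_+$ over all probes has mean at most $10Mp\tau$,
so (e) fails with probability at most $p$. In total, the round is not clean with conditional
probability at most $14p$.

The prices sum to at most $1$ in the exploration phase. In the validation phase they grow by factors
of $4$ and are at most $1$, so they sum to at most $4/3$. Hence the values of $p$ in a run always sum
to at most $7\delta/120$. Summing the conditional probabilities and taking expectations proves both
claims.
\end{proof}

\subsection{Approximation Bounds for One Round}

\begin{lemma}\label{lem:round}
Consider a clean round at level $h$ whose list covers $\thetaPO$.
\begin{enumerate}[label=(\roman*),nosep]
\item $\PR^*\le U\le\PR^*+2\omega_h+5\eta$.
\item If $\gamma\ge\omega_h$ and Step 2 ends without overflow, then $\cA'$ covers $\thetaPO$.
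\item If $\gamma\le2\omega_h$ and $N_h\le M$, then there is no overflow.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By (c) and~\eqref{eq:bias},
$F_{P^*}(\theta_{P^*})\le F_{P^*}(\thetaPO)+2\eta\le\PR^*+\omega_h+2\eta$. By (b), the winning cell
$P$ has $F_P(\hat\theta)\le\PR^*+\omega_h+3\eta$. So $\PR(\hat\theta)\le\PR^*+2\omega_h+3\eta$, and
(a) gives the claim.

(ii) While $\thetaPO\in A$, an accurate probe of $P^*$ has
$y\le\PR^*+\omega_h+\eta\le U+\gamma+\eta$ and is a hit. By (c), the misses in $P^*$ cannot outnumber
the hits during this time. So Step 2 does not leave $P^*$ before adding the child that contains
$\thetaPO$.

(iii) An accurate hit $(\theta,y)$ satisfies
\[
\PR(\theta)\le y+\eta+\omega_h\le U+\gamma+2\eta+\omega_h
\le\PR^*+3\omega_h+\tfrac32\gamma\le\PR^*+6\omega_h,
\]
where we used (i) and $7\eta=\gamma/2$. Different hits add different children, so there are at most
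$N_h\le M$ accurate hits. By (d), there are at most $M$ other hits.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:data}}

\begin{proof}[Proof of Lemma~\ref{lem:run}]
Write $H=H(g)$.

\emph{An invariant.} We claim that at all levels $h<H$ of the exploration phase, and on first being
at a level $h\ge H$,
\begin{equation}\label{eq:inv}
\cA\text{ covers }\thetaPO\qquad\text{and}\qquad\gamma\ge\max\{\omega_h,g\}.
\end{equation}
The initial list covers all of $\Theta$, and $\gamma=1\ge g$. If the initial level has $h\ge H$, then
$\omega_h\le g$. Otherwise $h<H\le S$, so depth $h$ has more than $2M>N_h$ cells. Some cell then has
$\inf\Delta>6\omega_h$, which forces $\omega_h<1$. So~\eqref{eq:inv} holds initially.

Consider a round at a level $h<H$. If it does not overflow, Lemma~\ref{lem:round}(ii)
preserves~\eqref{eq:inv}. If it overflows, Lemma~\ref{lem:round}(iii) gives $\gamma/2>\omega_h>g$,
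which also preserves~\eqref{eq:inv}.

\emph{The budget suffices.} Consider two groups of rounds: the exploration rounds at levels below
$H$, and the validation rounds with $\gamma\ge g$. Each group is an initial segment of its phase. We
show that no round in either group is refused because of its price or abandoned for lack of
deployments. To do so, we bound the totals for a group up to and including the first such round. A
refused round is counted as a round without overflow that reads no samples.

Each level $h<H$ has at most one round without overflow, and its tolerance is at least
$\omega_h>2^{\alpha(H-1-h)}g$. The other rounds of a group have distinct tolerances that are powers
of two in $[g,1]$. Put $\kappa=2+(1-2^{-\alpha})^{-1}$ and $x^*=x(g)$. By~\eqref{eq:run},
$x^*\le1/(K_1\sigma^2)$. In either group,
\[
\sum\sqrt x\le\kappa\sqrt{x^*},\qquad\sum x\le\kappa x^*.
\]
For $K_1\ge\kappa$, no round is refused because of its price.

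By (e) and the cost of median elimination, a clean round of price $x\le1$ reads at most
\[
\frac{cM(\Rad^2+\log(1/p))}{\gamma^2}\le c\,m_0S\,x\big(\sigma^2+\log(1/x)\big)
\le c\,m_0S\big(\sigma^2x+\sqrt x\big)
\]
samples. A group therefore reads at most $c\kappa\,m_0S(K_1^{-1}+K_1^{-1/2})\le m_0S/12$ samples when
$K_1$ is large.

A group opens at most $2M$ streams per level and one more per round, so at most $3MH+\log_2(1/g)$
streams in all. By~\eqref{eq:run}, $3MH\le S/6$ and, for $K_1\ge4$,
\[
\log_2(1/g)\le\log(1/g^2)\le\log m_0+\frac1{m_0g^2}\le\frac S4.
\]
The group thus needs at most $S/12+S/6+S/4=S/2$ deployments, and no round in it is abandoned.

\emph{A good record.} We have shown that exploration reaches a level $h\ge H$ with~\eqref{eq:inv}.
From then on $\omega_h\le g$. Let $\gamma^*$ be the power of two in $[g,2g)$, so that
$\gamma\ge\gamma^*$ at this point. By Lemma~\ref{lem:round}(ii), the list keeps covering $\thetaPO$
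as long as $\gamma\ge\gamma^*$.

If exploration later completes Step 1 with tolerance $\gamma^*$, it does so on a covering list. If it
does not, the tolerance never falls below $\gamma^*$ during exploration. Validation then starts from
a covering list and, by the budget bound, completes Step 1 with tolerance $\gamma^*$. In both cases
Lemma~\ref{lem:round}(i) gives a record with $U\le\PR^*+2g+5\gamma^*/14\le\PR^*+3g$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:data}]
Run $j$ makes at most $S_j$ deployments. Let $g$ be $K_2$ times the bracket in~\eqref{eq:main}, where
$K_2\ge K_0$ is large, and put $K=3K_2$. If $g>1$ there is nothing to prove. Otherwise, take $H$ and
$M=2^j$ from Lemma~\ref{lem:alloc}, so that $S_j\ge18MH$.

We check the second condition in~\eqref{eq:run}. By hypothesis, $\log(2m_0)\le T/(K\log T)$, and
$\log T\ge\max\{1,\lambda\}$. If $H=1$, then $S_j\ge T/24$ and $M\sigma^2/(m_0g^2)\le T/K_2^2$. If
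$H\ge2$, then $S_j\ge T/(156\lambda)$ and
\[
\frac{M\sigma^2}{m_0g^2}\le\frac{2C\nu^d\sigma^2}{m_0g^{d+2}}\le\frac{2T}{K_2^{d+2}\lambda}.
\]
In both cases~\eqref{eq:run} holds once $K_2$ is large in terms of $K_1$.

By Lemma~\ref{lem:clean}, all rounds of run $j$ are clean and (a) holds in all rounds of all runs,
except with probability at most $\frac{98}{120}\delta+\frac7{120}\delta\sum_{i\ge0}2^{-i}<\delta$. On
this event every record satisfies $\PR(\hat\theta)\le U$, and by Lemma~\ref{lem:run} the least $U$ is
at most $\PR^*+3g$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:exp}]
For $i=1,\dots,\ell$, let $\theta^{(i)}$ be the output of Algorithm~\ref{alg:data} with budget
$T_i=\lfloor T/(3i(i+1))\rfloor$ and confidence parameter $\delta_i=\exp(-2^i)$. Put
$\chi_\ell=\theta^{(\ell)}$. For $i=\ell-1,\dots,1$, deploy $\theta^{(i)}$ and $\chi_{i+1}$ each
$T_i$ times, and let $\chi_i$ be the one with the smaller mean loss. Return $\chi_1$. This uses at
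most $3\sum_iT_i\le T$ deployments.

Let $T$ be so large that Theorem~\ref{thm:data} applies to every $T_i$, and fix $i$. Except with
probability $\delta_i$, all means in the comparisons numbered at most $i$ have error at most
$e_i=\sqrt{\log(4i/\delta_i)/(2m_0T_i)}$. In that case
$\Delta(\chi_1)\le\Delta(\theta^{(i)})+2ie_i$. Together with Theorem~\ref{thm:data}, this shows that
with probability at least $1-2\delta_i$,
\[
\Delta(\chi_1)\le b_i:=K'i^22^{i/2}(\lambda/T)^{1/(d+2)},
\]
where $K'$ does not depend on $i$ or $T$. Hence
$\bbE\Delta(\chi_1)\le b_1+\sum_{i<\ell}2\delta_ib_{i+1}+2\delta_\ell=O((\lambda/T)^{1/(d+2)})$.
\end{proof}

\section{Proofs of the Lower Bounds}\label{app:lower}

\subsection{Hiding a Perturbation}

We use the standard change-of-measure argument \citep[see][]{garivier}. For laws $\bbP,\bbP'$ and an
event $E$, data processing gives $\KL(\bbP\|\bbP')\ge\bbP(E)\log(1/\bbP'(E))-\log2$. So, for
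$\delta\le1/16$,
\begin{equation}\label{eq:kl}
\bbP(E)\ge\tfrac12\ \text{ and }\ \KL(\bbP\|\bbP')\le\tfrac18\log(1/\delta)
\quad\Longrightarrow\quad\bbP'(E)\ge\tfrac14\delta^{1/4}>\delta.
\end{equation}

Let $\cD_0(\theta)$ be uniform on $\{0,1\}^n$ for every $\theta$. Let $b:\Theta\to[0,\beta]$ vanish
outside a set $B$, where $\beta\le1/4$. For $1\le u\le n$, let $\cD_u(\theta)$ have independent
coordinates, with mean $1/2-b(\theta)$ in coordinate $u$ and mean $1/2$ in the others. The
Wasserstein distance between $\cD_u(\theta)$ and $\cD_u(\theta')$ is at most
$|b(\theta)-b(\theta')|$.

Fix an algorithm. Write $\bbP_u$ for its law under $\cD_u$ and $V(B)$ for its number of deployments
in $B$. Then
\[
\mu(B)=\bbE_0V(B)/T+\bbP_0[\theta_T\in B]
\]
defines a measure on $\Theta$ of total mass at most $2$.

\begin{lemma}\label{lem:hide}
With full feedback, if $T\mu(B)\le1/2$, then $\bbP_u[\theta_T\notin B]\ge1/2$ for all $u$. In the
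data-driven setting, if $\mu(B)\le1/2$ and $96\beta^2m_0T\mu(B)\le\log(n/\delta)$, then
$\bbP_u[\theta_T\notin B]>\delta$ for some $u\ge1$.
\end{lemma}

\begin{proof}
Let $t=T\mu(B)$ and $E=\{\theta_T\notin B\}$. The event $E\cap\{V(B)=0\}$ has $\bbP_0$-probability at
least $1-t$, and it has the same probability under $\bbP_u$. This proves the first claim.

For the second claim, note that $\bbP_0(E)\ge1/2$. Suppose first that $n<\delta^{-2}$. A sample taken
in $B$ contributes at most $-\frac12\log(1-4\beta^2)\le4\beta^2$ to the divergence. By the chain
rule,
\[
\KL(\bbP_0\|\bbP_1)\le4\beta^2m_0t\le\tfrac1{24}\log(n/\delta)\le\tfrac18\log(1/\delta),
\]
and~\eqref{eq:kl} applies.

If $n\ge\delta^{-2}\ge256$, we use the second-moment method. By Markov's inequality,
$E'=E\cap\{V(B)\le8t\}$ has $\bbP_0(E')\ge3/8$. Let $L_u$ be the product of $1+2b(\theta)(1-2z_u)$
over the samples $z$ from the first $\lfloor8t\rfloor$ deployments $\theta$ in $B$. On $E'$ this is
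the likelihood ratio of $\bbP_u$ to $\bbP_0$. Conditioning on one sample at a time gives
$\bbE_0L_u=1$, $\bbE_0L_uL_v=1$ for $u\ne v$, and
\[
\bbE_0L_u^2\le(1+4\beta^2)^{8m_0t}\le(n/\delta)^{1/3}\le\sqrt n.
\]
So $\bar L=\frac1n\sum_uL_u$ has variance at most $n^{-1/2}\le1/16$. Therefore
$\frac1n\sum_u\bbP_u(E')=\bbE_0[\bar L\mathbf 1_{E'}]\ge\frac38-\frac14>\delta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}[Proof of (i)]
\emph{The instances.} Take $n=1$. Let $a=2^{-k}$ with $k$ large, let $d\in[d_1,d_2]$, and put
$\alpha=1/(1+d)$, so that $\alpha d=1-\alpha$. Define
\[
b(\theta)=\big(4a-\varepsilon|\theta-\theta_0|^\alpha\big)_+,\qquad
B=(\theta_0-r,\theta_0+r),\qquad r=(96a)^{1+d},
\]
where $\theta_0$ is such that $B\subseteq(a,2a)$. Since $\alpha<1$, the map $\cD_1$ is
$\varepsilon$-sensitive with exponent $\alpha$. We have $L_z=1/2$ and
$\varepsilon/2\le\nu\le\varepsilon$. The risk is $\PR(\theta)=\frac14+\frac12(\theta-b(\theta))$, and
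$\PR(\theta_0)\le\frac14-a$. Hence
\begin{equation}\label{eq:gap}
\Delta(\theta)\ge a+\theta/2\qquad\text{for }\theta\notin B.
\end{equation}

\emph{Their dimension.} Put $w=6\omega_h$, so that
$\frac18 2^{-\alpha h}\le w\le\frac14 2^{-\alpha h}$. If $w\ge a$, then
$\{\Delta\le w\}\subseteq[0,2w)$ by~\eqref{eq:gap}. Therefore
$N_h\le\lceil\frac12 2^{(1-\alpha)h}\rceil\le2^{\alpha dh}$.

If $w<a$, then $\{\Delta\le w\}\subseteq B$. For large $k$ we have
$r^{1-\alpha}=(96a)^d\le\varepsilon/2$, so on $B$,
\[
2\Delta(\theta)\ge\varepsilon|\theta-\theta_0|^\alpha-|\theta-\theta_0|
\ge\tfrac\varepsilon2|\theta-\theta_0|^\alpha.
\]
Thus $\Delta(\theta)\le w$ implies $|\theta-\theta_0|\le24^{1+d}2^{-h}$, and
$N_h\le2\cdot24^{1+d}+2$. On the other hand, $w<a$ gives $2^{\alpha dh}>(8a)^{-d}$, which exceeds
this constant for large $k$. So the instance has dimension $d$ with constant $1$ for all $k$ above a
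threshold depending only on $d_1$ and $d_2$.

\emph{Choosing one.} Let $\iota=0$ for full feedback and $\iota=2$ in the data-driven setting. Given
$X\ge\sqrt T$, assign to each $k$ the value $d$ that solves $a^{-(d+\iota)}=X$. At least $c_2\log T$
integers $k$ receive a value in $[d_1,d_2]$, and all of them tend to infinity with $T$. For each of
them, $(a,2a)$ contains $\lfloor a/(2r)\rfloor\ge c_1a^{-d}$ disjoint choices of $B$. Here
$c_1,c_2>0$ depend only on $d_1$ and $d_2$. The intervals $(a,2a)$ are disjoint, so some $k$ and $B$
satisfy
\[
\mu(B)\le\frac{2a^d}{c_1c_2\log T}.
\]
In the full-feedback and data-driven settings respectively, take
\[
X=\frac{4T}{c_1c_2\log T}\qquad\text{and}\qquad X=\frac{3072\,m_0T}{c_1c_2\log T\log(1/\delta)}.
\]
For large $T$ the hypotheses of Lemma~\ref{lem:hide} hold with $\beta=4a$. When $\theta_T\notin B$,
inequality~\eqref{eq:gap} gives $\Delta(\theta_T)\ge a=X^{-1/(d+\iota)}$.
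\end{proof}

\begin{proof}[Proof of (ii)]
Constants in $O(\cdot)$ and $\asymp$ depend only on $\alpha$ and $d$.

\emph{The domain.} Put $s=\alpha d$, $D=\lfloor s\rfloor+1$ and $\xi=s/(D-s)$, so that
$(1+\xi)s=\xi D$. For $k\ge1$, let
\[
q_k=\lceil2^{\xi k}\rceil\ge2,\qquad r_k=2^{-k-1}/q_k,\qquad G_k=\{2^{-k}+ir_k:0\le i<q_k\}^D.
\]
Then $|G_k|\asymp2^{\xi Dk}\asymp r_k^{-s}$. Each point of $G_k$ is at distance at least $r_k$ from
every other point of $G=\bigcup_kG_k$.

The grids with $k\le h/(1+\xi)$ contain $O(2^{sh})$ points in total. The others lie in a cube of side
$2\cdot2^{-h/(1+\xi)}$, which meets $O(2^{sh})$ dyadic cubes of depth $h$. Scale $G$ by $2^{-v}$ for
a large integer $v=v(\alpha,d)$. The scaled set meets one dyadic cube of depth $h$ if $h\le v$, and
$O(2^{s(h-v)})$ cubes otherwise. For large $v$, this count is at most $2^{sh}$ for every $h$.

Keep only the grids with $k\le k_T$, where $k_T\asymp\log T$ is the largest $k$ with
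$|G_k|\le\sqrt T$. Replace each remaining point by a \emph{cluster} of $n$ distinct points, labeled
$1,\dots,n$, in the same dyadic cube of depth $h_1$. Choose $h_1$ so large that $2^{sh_1}$ exceeds
the total number of points and that distances between clusters are at least half the distances between
the points they replace. The resulting set $\Theta$ has at most $2^{sh}$ cells at each depth $h$. So
every instance on $\Theta$ with exponent $\alpha$ has dimension $d$ with constant $1$, whatever its
sensitivity.

Let $f(\theta,z)=z_u$, where $u$ is the label of $\theta$. Then $L_z=1$. There are only $n$ distinct
functions $f(\theta,\cdot)$, so Massart's finite class lemma gives $\Rad^2\le2\log(2n)$.

\emph{The instance.} For some $k\le k_T$, some cluster $B$ arising from $G_k$ has
$\mu(B)\le2/(k_T|G_k|)$. Set
\[
b=\beta\mathbf 1_B,\qquad\beta^2=\frac{k_T|G_k|\log(n/\delta)}{192\,m_0T}.
\]
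For large $T$ we have $\beta\le1/4$ and $\mu(B)\le1/2$. By Lemma~\ref{lem:hide}, there is $u$ such
that under $\cD_u$, with probability greater than $\delta$, $\theta_T\notin B$ and hence
$\Delta(\theta_T)=\beta$.

This map is $\varepsilon$-sensitive with $\varepsilon=\beta(2^{-v-1}r_k)^{-\alpha}$. So
$\nu^d\asymp\beta^d|G_k|$, and
\[
\beta^{d+2}\asymp\nu^d\,\frac{\log(n/\delta)\log T}{m_0T},
\]
which is the claimed bound. Finally, $R_T\asymp\beta(|G_k|\log T/T)^{1/d}$ and
$\sigma/\sqrt{m_0T}=O(\beta/\sqrt{k_T})$ are both $o(\beta)$.
\end{proof}

\begin{proof}[Proof of (iii)]
In both settings let $f(\theta,z)=|\theta-z|$ with $z\in[0,1]$.

\emph{Full feedback.} Let $\Theta$ consist of the numbers $\sum_{k\ge1}a_k4^{-k}$ with digits
$a_k\in\{0,1\}$. Two points that first differ in digit $k$ are at least $\frac23 4^{-k}$ apart. Fix
$\theta^*\in\Theta$, and let $k(\theta)$ be the first digit in which $\theta$ differs from
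$\theta^*$. Let $\cD(\theta)$ be the point mass at the truncation of $\theta^*$ to $k(\theta)+2$
digits, and let $\cD(\theta^*)$ be the point mass at $\theta^*$.

If $\theta$ and $\theta'$ first differ in digit $k$, the two point masses coincide or share their
first $k+2$ digits. They are thus within $4^{-k}/48$ of each other, so we may take $\varepsilon=1/32$
and $\nu=1/16$. We have $\PR(\theta^*)=0$ and $\Delta(\theta)\ge\frac23 4^{-k(\theta)}$. A point
outside the depth-$h$ cell of $\theta^*$ has $2k(\theta)\le h$, and hence
$\Delta(\theta)\ge\frac23 2^{-h}>6\omega_h$. So $N_h=1$ for all $h$.

Now draw the digits of $\theta^*$ independently and uniformly. When $\theta$ is deployed, reveal all
digits up to $k(\theta)+2$, which determine the feedback. If $J$ digits have been revealed so far,
the others are still uniform, so the next decision has $\bbE(k(\theta)-J)_+\le2$. Each deployment
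therefore increases $J$ by at most $4$ in expectation, and $\bbE k(\theta_T)\le4T+2$. By Markov's
inequality and averaging, there is $\theta^*$ for which $k(\theta_T)\le8T+4$ with probability at
least $1/2$. In that case $\Delta(\theta_T)\ge4^{-8T-5}$.

\emph{Data-driven setting.} Let $\Theta=\{0,1\}$ and $\beta^2=\log(1/\delta)/(128m_0T)\le1/16$.
Consider the two constant maps $\mathrm{Bernoulli}(1/2\pm\beta)$. They have opposite optimal
decisions, and the wrong decision has regret $2\beta$. Taking $\varepsilon$ so small that
$6\nu<2\beta$ gives $N_h=1$ for all $h$. The divergence between the two laws of the algorithm is at
most $16\beta^2m_0T=\frac18\log(1/\delta)$. Either the algorithm errs under the first map with
probability more than $1/2$, or by~\eqref{eq:kl} it errs under the second with probability more than
$\delta$.
\end{proof}

\end{document}
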